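\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qu}{\mathrm{qu}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\beps}{\bar\epsilon}

\begin{document}
\title{Optimal Schemes for Marginal Estimation under Classical and Quantum Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ users holds $d$ binary attributes drawn from an unknown distribution, and a server must estimate all marginals of order $w$ under $\epsilon$-local differential privacy. The data and the answer are classical, but a user's message may be a quantum state. For a single categorical attribute, the known gains from quantum messages are constant factors.

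We determine the number of users needed for accuracy $\alpha$, up to logarithmic factors, for every $w$ and every $\epsilon\ge1$. For $w\ln d\le\epsilon\le d$ it is $(d/\epsilon)^w/\alpha^2$ for classical protocols, even with unlimited interaction, and $(d/\epsilon)^{\lceil w/2\rceil}/\alpha^2$ with one quantum message per user. For even $w$, and for covariance estimation, we find the large-sample minimax risk up to a constant factor. For even $w$ we also find its sharp constant when $1\ll e^\epsilon\le\binom d{w/2}$. The converse rests on a matrix version of the level-$w$ inequality of Boolean analysis. Finally, we show that in every finite model quantum messages can at best take the square root of the factor by which privacy reduces Fisher information. Marginals of even order attain this limit up to logarithmic factors.
\end{abstract}

\section{Introduction}
Local differential privacy lets a server learn about a population without seeing any individual record. Users randomize their own records, and changing a record may change the probability of any released message by a factor of at most $e^\epsilon$ \cite{KLNRS,DJW}. Ye and Barg \cite{YB18} found the statistical price of this constraint for a distribution on $k$ letters. In the medium privacy regime $1\ll e^\epsilon\ll k$, the optimal mean square risk is of order $k/(ne^\epsilon)$.

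A record usually has many attributes. With $d$ binary attributes we have $k=2^d$, so the full distribution is out of reach, and one asks instead for the joint distribution of every $w$ attributes. In this paper we look for the optimal schemes for this task. We allow a user to release any quantum state, and we require the usual privacy guarantee for every measurement of that state.

\subsection{Existing results}
For the full distribution, the subset selection scheme of \cite{Wang16,YB18} attains the exact asymptotic minimax constant among non-interactive classical schemes \cite{YB19}. Its exponential gain in $\epsilon$ does not carry over to other tasks. For mean estimation the gain is only linear \cite{DR19}, and in general it is limited by the tails of the score function \cite{BCO20}. Private marginals were studied in \cite{CKS18,ENU20}. For $\epsilon\le1$, their non-interactive sample complexity is $d^w/(\alpha\epsilon)^2$ up to logarithmic factors.

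Quantum messages give no advantage when the record is a single bit \cite{YH20}. Nam, Park, Lee and Bae \cite{Nam25} found an advantage in hypothesis testing on alphabets of $3$ to $9$ letters. For a class of symmetric utilities, Yoshida \cite{Yos26} computed the ratio of the quantum and classical optima as $\epsilon\to0$. It lies between $3/2$ and $2$ for all alphabets with at least three letters. Quantum advantages are also known in different models, including two-party privacy \cite{AK26} and communication complexity \cite{BJK,GKKRW,Gilboa}.

\subsection{Our contributions}
Let $n_\cl(\alpha)$ and $n_\qu(\alpha)$ be the numbers of users needed to estimate all marginals of order $w$ to within $\alpha$. The first refers to fully interactive classical protocols, and the second to non-interactive quantum schemes. Our main result, Theorem~\ref{thm:main}, shows that for $1\le\epsilon\le d$
\[
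n_\cl(\alpha)=\tilde\Theta\Big(\frac{d^w}{\alpha^2\epsilon^w}\Big),\qquad
n_\qu(\alpha)=\tilde\Theta\Big(\frac1{\alpha^2}\max\Big\{\frac{d^w}{e^\epsilon},\Big(\frac d\epsilon\Big)^{\lceil w/2\rceil}\Big\}\Big),
\]
where $\tilde\Theta$ hides powers of $\ln(d/\alpha)$. For example, at $\epsilon=\ln d$ and constant accuracy, all pairwise correlations require $\tilde\Theta(d^2)$ classical users and $\tilde\Theta(d)$ quantum users. A classical protocol with $\tilde O(d)$ users needs $\epsilon=\tilde\Omega(\sqrt d)$.

For even $w$ we determine the large-sample mean square risk without logarithmic gaps. When $1\ll e^\epsilon\le\binom d{w/2}$ we obtain its leading constant, which is the constant $4$ of subset selection. We also prove a square root law that limits the quantum gain in every finite model (Proposition~\ref{prop:sqrt}).

The main technical result is Theorem~\ref{thm:level}, a matrix analog of the level-$w$ inequality \cite{KKL,OD14}. It differs from the matrix hypercontractive inequality of \cite{BRW}, which bounds trace norms of Fourier coefficients and does not control Fisher information.

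Several ingredients come from earlier work. For $w=2$ our pure states are those of the hidden matching problem \cite{BJK}, and hypercontractivity gave a classical lower bound for a version of that problem in \cite{GKKRW}. There the receiver needs one matching of the coordinates, whereas our server needs all pairs at once. Depolarized pure states were used as private messages in \cite{Nam25}. For small samples our server uses dimension-free shadow tomography \cite{JHL,GPSTW}. The classical lower bound follows the Fisher information method of \cite{BCO20}. Other sources are credited where they are used.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:new} constructs and analyzes the schemes. Section~\ref{sec:lb} proves the lower bounds and combines them with the upper bounds.

\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} The source alphabet is $\{-1,1\}^d$. For $S\subseteq[d]$ let $x^S=\prod_{i\in S}x_i$. We write $\E_x$ for the uniform average over $x$, and $\hat f_S=\E_x[x^Sf_x]$ for the Fourier coefficients of a scalar or matrix function $f$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

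The order $w\ge1$ is fixed, $d$ exceeds a constant depending on $w$, and $\epsilon\ge1$. The positive constants $c,C$, and those implied by $\Theta$, depend only on $w$. Put
\[
M=\binom dw,\qquad h=\lfloor w/2\rfloor,\qquad \theta=e^\epsilon,\qquad \beps=\min(\epsilon,d).
\]
A sum over $S$ with no stated range is taken over the $M$ sets of size $w$.

The users hold independent samples $X^{(1)},\dots,X^{(n)}$ from an unknown distribution $p$. The server estimates the correlations $\mu_S=\E_pX^S$, $|S|=w$. Up to constants, this has the same sample complexity as estimating all marginal tables of order $w$. Indeed, $\mu_S$ is a signed sum of the $2^w$ cells of a table. Conversely, each cell is an average of the numbers $\pm\mu_T$, $T\subseteq S$, and these become correlations of order $w$ once we append $w$ attributes equal to $1$.

\begin{definition}
A \emph{classical $\epsilon$-private protocol} may use any number of rounds and may query a user repeatedly. Each message of a user depends only on that user's sample, private randomness, and the transcript so far. The law $P(\cdot|x^{(1)},\dots,x^{(n)})$ of the full transcript must change by a factor of at most $e^\epsilon$ when one sample changes.
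\end{definition}
We write proofs for discrete transcripts. In general one replaces probabilities by densities.

\begin{definition}[\cite{YH20}]
A \emph{quantum $\epsilon$-private scheme} is a family of finite-dimensional density matrices $(\rho_x)$ such that $\rho_x\le e^\epsilon\rho_{x'}$ for all $x,x'$. A user holding $x$ sends $\rho_x$. The server may apply any measurement to $\rho_p^{\otimes n}$, where $\rho_p=\sum_xp(x)\rho_x$.
\end{definition}
Equivalently, the outcome of every measurement of the message is $\epsilon$-private in the classical sense. The matrices $\rho_x$ have a common support, so we may take them to be invertible.

For $\star\in\{\cl,\qu\}$, let $n_\star(\alpha)$ be the least $n$ for which some protocol or scheme, with some estimator $\tilde\mu$, satisfies
\[
\Pr\nolimits_p\big(\max_{|S|=w}|\tilde\mu_S-\mu_S|\le\alpha\big)\ge2/3\quad\text{for all }p.
\]
The minimax risk is
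\[
r_n^\star=\inf\sup_p\frac1M\sum_S\E_p(\tilde\mu_S-\mu_S)^2,
\]
where the infimum is over protocols or schemes, and over estimators. We express the results through the quantities
\begin{equation}\label{eq:G}
G_\cl=\beps^{\,w},\qquad G_\qu=\min\{e^\epsilon,\ d^h\beps^{\,w-h}\},\qquad G_*=\min\{e^\epsilon,\ (dt)^{w/2}\}.
\end{equation}
Here $t$ is the largest integer in $[1,d/2]$ with $\binom dt\le\theta$, and $t=1$ if there is none. The bounds $(d/s)^s\le\binom ds\le(ed/s)^s$ give
\begin{equation}\label{eq:t}
t=\Theta\Big(1+\frac{\beps}{\ln(ed/\beps)}\Big).
\end{equation}

We need two standard tools. The first is the quantum Fisher information. For a positive definite $\sigma$ with eigenvalues $\lambda_a$, and a Hermitian $\delta$ written in the eigenbasis of $\sigma$, let
\begin{equation}\label{eq:J}
J_\sigma(\delta)=\sum_{a,b}\frac{2|\delta_{ab}|^2}{\lambda_a+\lambda_b}=\sup_{A=A^*\ne0}\frac{(\Tr\delta A)^2}{\Tr\sigma A^2}.
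\end{equation}
For a smooth family $\sigma_u$, the outcome of any measurement of $\sigma_u^{\otimes n}$ has Fisher information at most $nJ_{\sigma_u}(\partial_u\sigma_u)$ \cite{BC94}.

The second is hypercontractivity \cite[Ch.~9]{OD14}. For a real function $f$ on the cube and $1\le r\le2$, we have $\sum_{S\subseteq[d]}(r-1)^{|S|}\hat f_S^2\le\|f\|_r^2$. If $f$ has degree at most $m$, then $\|f\|_4\le3^{m/2}\|f\|_2$. We use the following form of the scalar level-$w$ inequality.

\begin{lemma}\label{lem:scalar}
If $f\ge0$, $\E_xf=1$ and $\E_xf^2\le e^s$ with $s\ge1$, then $\sum_S\hat f_S^2\le e^2s^w$.
\end{lemma}
\begin{IEEEproof}
Take $r=1+1/s$. H\"older's inequality gives $\E_xf^r\le(\E_xf^2)^{r-1}\le e$. Hence $s^{-w}\sum_S\hat f_S^2\le\|f\|_r^2\le e^2$.
\end{IEEEproof}

\section{New schemes}\label{sec:new}
Our schemes are indexed by a family $\cT$ of $q$ subsets of $[d]$. In the space with orthonormal basis $(e_T)_{T\in\cT}$, define
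\[
\psi_x=\frac1{\sqrt q}\sum_{T\in\cT}x^Te_T,\qquad
\rho_x^{\cT}=\frac{I+(\theta-1)\psi_x\psi_x^*}{q+\theta-1}.
\]
The user draws a uniformly random permutation $\nu$ of $[d]$, announces it, and sends $\rho_x^{\nu\cT}$. The whole message is the real block diagonal matrix
\begin{equation}\label{eq:scheme}
\rho_x=\frac1{d!}\bigoplus_\nu\rho_x^{\nu\cT}.
\end{equation}
The scheme is $\epsilon$-private because $I\le I+(\theta-1)\psi_x\psi_x^*\le\theta I$.

Join $T,T'\in\cT$ by an edge when $|T\triangle T'|=w$. Let $\Delta>0$ be the average degree of this graph, and put
\[
\kappa=\frac{\theta-1}{q+\theta-1},\qquad g=\kappa^2\Delta,\qquad V=\frac Mg .
\]
We call $g$ the \emph{gain} of the family.

\begin{example}
Let $w=2$ and $\cT=\{\{1\},\dots,\{q\}\}$. The user names $q$ random attributes and sends their signs in superposition. The graph is complete, so $\Delta=q-1$. If $q=e^\epsilon+1$, then $g=(e^\epsilon-1)^2/(4e^\epsilon)$. The same factor governs the risk of subset selection in \cite{YB18}.
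\end{example}

For $|S|=w$, let $B_S$ be the block diagonal matrix whose $(T,T')$ entry in each block is $1$ if $T\triangle T'=S$ and $0$ otherwise. Each block is the adjacency matrix of a partial matching. Consider a block with $m$ nonzero entries. In it we have $\psi_x^*B_S\psi_x=x^Sm/q$ and $\Tr B_S=0$, and $B_S^2$ is a diagonal projection of rank $m$. All diagonal entries of $\rho_x^{\nu\cT}$ equal $1/q$. By symmetry, the average of $m/q$ over $\nu$ is $\Delta/M$. Therefore the real symmetric matrices $A_S=MB_S/(\kappa\Delta)$ satisfy
\begin{equation}\label{eq:A}
\Tr\rho_pA_S=\mu_S,\qquad\Tr\rho_pA_S^2=V,\qquad\|A_S\|\le V\qquad\text{for all }p.
\end{equation}

Any one correlation can thus be estimated with variance at most $V/n$. The difficulty is that the $A_S$ do not commute. The next two propositions show that a joint measurement of the messages estimates all of them at almost the same cost.

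\begin{proposition}\label{prop:risk}
For the scheme \eqref{eq:scheme} there is an explicit measurement such that, for all $p$ and all $|S|=w$,
\[
\E_p(\tilde\mu_S-\mu_S)^2\le\frac Vn+15V^2\Big(\frac Mn\Big)^{4/3}.
\]
\end{proposition}
The proof is in Appendix~\ref{ap:risk}.

\begin{proposition}\label{prop:sup}
For $0<\alpha\le1$, the scheme \eqref{eq:scheme} with $CV\alpha^{-2}\ln^2(d/\alpha)$ users estimates all $\mu_S$ to within $\alpha$ with probability at least $2/3$.
\end{proposition}
\begin{IEEEproof}
We use the following theorem of Jeronimo, Huang and Liu \cite[Thm.~1.2]{JHL}. Given $N\ge2$ matrices $0\le E_j\le I$ in any finite dimension, there is a measurement on $O(\gamma^{-2}\ln N\ln(N/\delta))$ copies of an unknown state $\sigma$ that estimates all $\Tr\sigma E_j$ to within $\gamma$ with probability at least $1-\delta$.

Let $m=\lceil40V/\alpha^2\rceil$ and $\sigma=\rho_p^{\otimes m}$. Let $\bar A_S$ be the average of $A_S$ over the $m$ tensor factors. For $s\in\frac\alpha2\mathbb Z\cap[-2,2]$, let $E_{S,s}$ be the spectral projection of $\bar A_S$ on $(-\infty,s]$. By \eqref{eq:A} and Chebyshev's inequality,
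\[
\Tr\sigma E_{S,s}\ge0.9\ \text{ if }s\ge\mu_S+\alpha/2,\qquad
\Tr\sigma E_{S,s}\le0.1\ \text{ if }s\le\mu_S-\alpha/2 .
\]
Apply the theorem to these $O(M/\alpha)$ projections with $\gamma=1/4$ and $\delta=1/3$. Let $\tilde\mu_S$ be the least $s$ for which the estimate of $\Tr\sigma E_{S,s}$ is at least $1/2$. When all the estimates are accurate, $\mu_S-\alpha/2<\tilde\mu_S\le\mu_S+\alpha$ for every $S$.
\end{IEEEproof}

It remains to choose a family with $O(\theta)$ members and a large average degree. This is the edge isoperimetric problem for powers of the hypercube, and the families below are of the type that occurs there \cite{RR22}.

\begin{proposition}\label{prop:family}
There are families with $q\le2^w\theta$ and the following gains.
\begin{enumerate}
\item[(a)] For every $w$, $g\ge cG_\cl$, and the scheme is classical.
\item[(b)] For even $w$, $g\ge cG_*$. If moreover $\theta\le\binom dh$, then $1/g\le(4/\theta)(1+C/\theta+C/d)$.
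\item[(c)] For every $w$, $g\ge cG_\qu/\ln^wd$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Since $\theta\ge e$, the condition $q\le2^w\theta$ gives $\kappa\ge c$. So, apart from the constant in (b), it suffices to bound $\Delta$.

(a) Let $\cT$ consist of all subsets of $[j]$, where $j=\max(w,\lfloor\beps\rfloor)$. Then $q=2^j\le2^w\theta$ and $\Delta=\binom jw\ge c\beps^{\,w}$. In each block, the $2^j$ distinct vectors $\psi_x$ form an orthonormal basis in which all $\rho_x$ and all $A_S$ are diagonal.

(b) Suppose that $\theta\le\binom dh$, and choose $q=\lfloor\theta\rfloor$ distinct $h$-sets at random. Two of them are adjacent exactly when they are disjoint, which has probability at least $1-h^2/d$. Hence some choice has $\Delta\ge(q-1)(1-h^2/d)$. Together with $\kappa\ge(\theta-1)/(2\theta-1)$, this gives both claims.

If $\theta>\binom dh$, then $t\ge h$, and we take all $t$-subsets of $[d]$. Then $q\le\theta$ and $\Delta=\binom th\binom{d-t}h\ge c(dt)^h$.

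(c) For $w=1$ use (a). For even $w$ use (b) and the bound $t\ge c\beps/\ln d$ from \eqref{eq:t}. Now let $w=2h+1\ge3$. Build a family $\cT_0$ as in (b), for order $2h$, on the first $\lceil d/2\rceil$ coordinates, with a parameter $\theta_0$ in place of $\theta$. Let $\Delta_0$ be its average degree. Take a set $H$ of $j$ further coordinates and let
\[
\cT=\{T\cup U:\ T\in\cT_0,\ U\subseteq H\}.
\]
Then $q\le2^j\theta_0$ and $\Delta\ge j\Delta_0$.

If $\theta\le d^w$, take $\theta_0=\theta$ and $j=1$. Then $\Delta\ge c\min(\theta,d^h)$, which suffices because $\beps\le w\ln d$. If $\theta>d^w$, take $\theta_0=\sqrt\theta>d^h$ and $j=\lfloor\beps/2\rfloor$. Then $q\le\theta$ and $\Delta\ge c\beps\,(d\beps/\ln d)^h$.
\end{IEEEproof}

\subsection{Comparison with classical schemes}\label{sec:cmp}
The scheme in (a) is $2^j$-ary randomized response applied to $j$ randomly chosen attributes. There each $A_S$ is an ordinary function of the message. By \eqref{eq:A}, its empirical mean has mean square error at most $V/n$. By Bernstein's inequality, $CV\alpha^{-2}\ln d$ users give accuracy $\alpha$ for all $S$ at once. The following table compares the gains for $w\ge2$.
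\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
 & $e\le e^\epsilon\le d^{\lfloor w/2\rfloor}$ & $w\ln d\le\epsilon\le d$\\\hline
randomized response on $j$ attributes & $\Theta(\epsilon^w)$ & $\Theta(\epsilon^w)$\\\hline
quantum schemes & $\Theta(e^\epsilon)$ & $\tilde\Theta\big(d^{\lfloor w/2\rfloor}\epsilon^{\lceil w/2\rceil}\big)$\\\hline
\end{tabular}
\end{center}

\begin{remark}
Suppose that the server measures each message separately as it arrives, possibly adaptively. The outcomes then form the transcript of a classical $\epsilon$-private protocol. By the lower bound below, such a server cannot obtain the improvement in the table.
\end{remark}

\section{Lower bound}\label{sec:lb}
In this section we show that both rows of the table are optimal. We first reduce a quantum scheme to families of matrices that average to the identity. We then bound the Fourier weight of such families, and finally convert this bound into bounds on estimation.

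\begin{theorem}\label{thm:lb}
Let $\Gamma_\cl=CG_\cl$ and $\Gamma_\qu=\min\{e^\epsilon/4,\ CG_\qu,\ CG_*\}$, where $C$ is sufficiently large. For $\star\in\{\cl,\qu\}$, $0<\alpha\le1/6$, $0<\eta<1$ and $n\ge1$,
\[
n_\star(\alpha)\ge\frac{2M}{81\,\alpha^2\,\Gamma_\star},\qquad
r_n^\star\ge\frac{M}{(1-\eta)^{-2}\,n\Gamma_\star+\pi^2\eta^{-2}M^3}.
\]
\end{theorem}

For a quantum scheme put $\bar\rho=\E_x\rho_x$. The quantity to be bounded is
\[
\Gamma(\rho)=\sum_SJ_{\bar\rho}(\hat\rho_S).
\]

\subsection{Reduction to balanced families}
Let $\tau$ denote the trace divided by the dimension. Call a family of matrices $(L_x)$ \emph{balanced} if $0\le L_x\le\theta I$ and $\E_xL_x=I$. Define its weight by $W(L)=\sum_S\tau(\hat L_S^2)$.

\begin{lemma}\label{lem:red}
Every quantum $\epsilon$-private scheme satisfies $\Gamma(\rho)\le2\sup W(L)$, where the supremum is over balanced families of all dimensions.
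\end{lemma}
\begin{IEEEproof}
Privacy implies $\rho_x\le\theta\bar\rho$, so the family $L_x=\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$ is balanced. Let $\lambda_a$ be the eigenvalues of $\bar\rho$, and let $P_s$ project onto the eigenvectors with $\lambda_a>s$. By \eqref{eq:J},
\[
J_{\bar\rho}(\hat\rho_S)=\sum_{a,b}\frac{2\lambda_a\lambda_b}{\lambda_a+\lambda_b}\,|(\hat L_S)_{ab}|^2
\le2\sum_{a,b}\min(\lambda_a,\lambda_b)\,|(\hat L_S)_{ab}|^2
=2\int_0^\infty\Tr\big[(P_s\hat L_SP_s)^2\big]\,ds .
\]
Whenever $P_s\ne0$, the family $L^s_x=P_sL_xP_s$ is balanced on the range of $P_s$. Summing over $S$ gives
\begin{equation}\label{eq:layer}
\Gamma(\rho)\le2\int_0^\infty W(L^s)\,\Tr P_s\,ds .
\end{equation}
It remains to note that $\int_0^\infty\Tr P_s\,ds=\Tr\bar\rho=1$.
\end{IEEEproof}

\subsection{A matrix level-$w$ inequality}
In dimension one, Lemma~\ref{lem:scalar} gives $W(L)\le e^2\epsilon^w$. In higher dimensions, $h$ of the $w$ factors $\epsilon$ must be replaced by $d$.

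\begin{theorem}\label{thm:level}
Every balanced family, in any dimension, satisfies
\[
W(L)\le\min\Big\{\theta,\ M,\ 16e^2\binom dh\binom{w\lceil\epsilon\rceil}{w-h}\Big\}\le CG_\qu .
\]
\end{theorem}
\begin{IEEEproof}
Write $W=W(L)$ and $D=\sum_S\hat L_S^2$. Parseval's identity gives $D\le\E_xL_x^2\le\theta I$, so $W=\tau(D)\le\theta$. Also $\pm\hat L_S\le\E_xL_x=I$, so $W\le M$. For the third bound we may assume that $W\ge1$. Put
\[
m=\lceil\epsilon\rceil,\qquad N=\binom dh\binom{wm}{w-h}.
\]

\emph{Step 1: a test polynomial.} Let $\Omega=D+WI$. This is a matrix form of the reweighting by degree plus average degree used for Kikuchi graphs in \cite{HKM}. We have $WI\le\Omega\le2\theta I$ and $\tau(\Omega)=2W$. Define the Hermitian matrices
\[
\hat F_S=\Omega^{-1/2}\hat L_S\Omega^{-1/2},\qquad F_x=\sum_Sx^S\hat F_S .
\]
Since $\Omega^{-1}\le I/W$ and $D\le\Omega$,
\begin{equation}\label{eq:var}
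\sum_S\hat F_S^2\le\frac1W\,\Omega^{-1/2}D\,\Omega^{-1/2}\le\frac IW .
\end{equation}

\emph{Step 2: a lower bound on a moment of $F$.} Let $Z_x=\Omega^{1/2}L_x\Omega^{1/2}/(2W)$. Then $0\le Z_x\le\theta^2I$ and $\E_x\tau(Z_x)=1$, while
\[
\E_x\tau(Z_xF_x)=\frac1{2W}\sum_S\tau(\hat L_S^2)=\frac12 .
\]
Thus $Z$ defines a probability distribution on the eigenvalues of the matrices $F_x$, with mean $1/2$. By Jensen's inequality,
\begin{equation}\label{eq:low}
4^{-m}\le\E_x\tau(Z_xF_x^{2m})\le\theta^2\,\E_x\tau(F_x^{2m}).
\end{equation}

\emph{Step 3: an upper bound on the same moment.} For a matrix $A$ let $|A|^2=\tau(A^*A)$. For matrix functions let $\langle\Phi,\Psi\rangle=\E_x\tau(\Phi_x^*\Psi_x)$, with norm $\|\cdot\|_2$. Suppose that $\Phi$ and $\Psi$ have degree at most $wm$. Then
\[
\langle\Phi,F\Psi\rangle=\sum\tau\big(\hat\Phi_{T'}^*\hat F_S\hat\Psi_T\big),
\]
where the sum is over triples with $|T|,|T'|\le wm$, $|S|=w$ and $T\triangle T'=S$. In every triple $|S\cap T|+|S\cap T'|=w$, so one of these two numbers is at least $w-h$.

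Let $\sum'$ denote the sum over the triples with $|S\cap T|\ge w-h$. A given $T$ occurs in at most $N$ of them, and each triple is determined by $(T',S)$. By the Cauchy--Schwarz inequality and \eqref{eq:var}, their contribution is at most
\[
\sum{}'\,|\hat\Psi_T|\,|\hat F_S\hat\Phi_{T'}|
\le\Big(N\sum_T|\hat\Psi_T|^2\Big)^{1/2}\Big(\sum_{T'}\sum_S|\hat F_S\hat\Phi_{T'}|^2\Big)^{1/2}
\le\sqrt{N/W}\,\|\Psi\|_2\|\Phi\|_2 .
\]
The remaining triples have $|S\cap T'|\ge w-h$, and exchanging $\Phi$ and $\Psi$ gives the same bound for them. Hence
\[
|\langle\Phi,F\Psi\rangle|\le2\sqrt{N/W}\,\|\Phi\|_2\|\Psi\|_2 .
\]
Taking $\Phi=F^i$ and $\Psi=F^{i-1}$ yields $\|F^i\|_2\le2\sqrt{N/W}\,\|F^{i-1}\|_2$ for $1\le i\le m$. Therefore
\[
\E_x\tau(F_x^{2m})=\|F^m\|_2^2\le(4N/W)^m .
\]
Comparing with \eqref{eq:low}, we obtain $W\le16\,\theta^{2/m}N\le16e^2N$.
\end{IEEEproof}

Two further estimates give the sharp constant and remove the logarithmic gap for even $w$. Put
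\[
R_x=\bar\rho^{-1/4}\rho_x\bar\rho^{-1/4},\qquad\beta_S=\Tr\hat R_S^2\quad(S\subseteq[d]).
\]
Then $\beta_\emptyset=1$. Since $2/(\lambda_a+\lambda_b)\le(\lambda_a\lambda_b)^{-1/2}$, we also have
\begin{equation}\label{eq:beta}
J_{\bar\rho}(\hat\rho_S)\le\beta_S .
\end{equation}

\begin{lemma}\label{lem:quarter}
Every quantum $\epsilon$-private scheme satisfies $\sum_{S\ne\emptyset}\beta_S\le\theta/4$.
\end{lemma}
\begin{IEEEproof}
Let $\bar R=\E_xR_x=\bar\rho^{1/2}$, and let $H=(\E_xR_x^{-1})^{-1}$ be the harmonic mean. Inversion reverses the matrix order, so privacy gives $R_{x'}^{-1}\le\theta R_x^{-1}$. Averaging over $x'$ and inverting again, we get $\theta H-R_x\ge0$. Moreover,
\[
R_x-2H+HR_x^{-1}H=(R_x-H)R_x^{-1}(R_x-H)\ge0,
\]
and the average of this matrix is $\bar R-H$. The product of two positive semidefinite matrices has nonnegative trace. Averaging that trace over $x$ gives
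\[
\E_x\Tr R_x^2\le\theta\Tr H(\bar R-H)+2\Tr H\bar R-\E_x\Tr(R_xHR_x^{-1}H).
\]
In an eigenbasis of $R_x$ with eigenvalues $r_a$, the last trace equals $\sum_{a,b}|H_{ab}|^2r_a/r_b$. This is at least $\Tr H^2$, because $r_a/r_b+r_b/r_a\ge2$. Completing the square,
\[
\E_x\Tr R_x^2\le(\theta+2)\Tr H\bar R-(\theta+1)\Tr H^2\le\frac{(\theta+2)^2}{4(\theta+1)}\Tr\bar R^2\le1+\frac\theta4 .
\]
By Parseval's identity, the left-hand side equals $\sum_{S\subseteq[d]}\beta_S$.
\end{IEEEproof}

\begin{lemma}\label{lem:lp}
Every quantum $\epsilon$-private scheme satisfies $\Gamma(\rho)\le C(dt)^{w/2}$.
\end{lemma}
The proof is in Appendix~\ref{ap:lp}. Lemmas~\ref{lem:red}, \ref{lem:quarter}, \ref{lem:lp} and Theorem~\ref{thm:level} together show that
\begin{equation}\label{eq:Gq}
\Gamma(\rho)\le\Gamma_\qu .
\end{equation}

\subsection{Derivation of the lower bound: Proof of Theorem~\ref{thm:lb}}
For a vector $u=(u_S)$ with $\sum_S|u_S|\le\eta$, let
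\[
p_u(x)=2^{-d}\Big(1+\sum_Su_Sx^S\Big).
\]
Then $\mu_S=u_S$ and $2^dp_u\ge1-\eta$. Let $I_S(u)$ be the Fisher information about $u_S$ in the measurement outcome or in the transcript. We claim that in both models
\begin{equation}\label{eq:fisher}
\sum_SI_S(u)\le(1-\eta)^{-2}\,n\Gamma_\star .
\end{equation}

\subsubsection{Quantum schemes}
We have $\partial\rho_{p_u}/\partial u_S=\hat\rho_S$ and $\rho_{p_u}\ge(1-\eta)\bar\rho$. The variational formula in \eqref{eq:J} gives
\begin{equation}\label{eq:IS}
I_S(u)\le(1-\eta)^{-1}\,nJ_{\bar\rho}(\hat\rho_S),
\end{equation}
and \eqref{eq:fisher} follows from \eqref{eq:Gq}.

\subsubsection{Classical protocols}
Group the probabilities of the messages in a transcript $y$ by sender. This gives $P(y|x^{(1)},\dots,x^{(n)})=\prod_i\ell_i(y,x^{(i)})$, with the server's factor absorbed in $\ell_1$. For a transcript of positive probability, privacy gives $\ell_i(y,x)\le\theta\,\ell_i(y,x')$. Hence $f^{i,y}=\ell_i(y,\cdot)/\E_x\ell_i(y,x)$ has mean $1$ and is at most $\theta$. By Lemma~\ref{lem:scalar} and the bound $|\hat f^{i,y}_S|\le1$,
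\begin{equation}\label{eq:Gc}
\sum_S(\hat f^{i,y}_S)^2\le\min(e^2\epsilon^w,M)\le\Gamma_\cl .
\end{equation}
Under $p_u$ the transcript $Y$ has the law
\begin{equation}\label{eq:lik}
P_u(y)=P_0(y)\prod_{i=1}^n\Big(1+\sum_Su_S\hat f_S^{i,y}\Big).
\end{equation}
The score for $u_S$ is therefore $\sum_i\xi_{i,S}$, where
\[
\xi_{i,S}=\frac{\hat f_S^{i,Y}}{1+\sum_{S'}u_{S'}\hat f_{S'}^{i,Y}}=\E\big[\zeta_{i,S}\,\big|\,Y\big],\qquad
\zeta_{i,S}=\frac{(X^{(i)})^S}{2^dp_u(X^{(i)})}.
\]
The variables $\zeta_{1,S},\dots,\zeta_{n,S}$ are independent and centered. By the product form of $P(y|\cdot)$, they remain independent given $Y$. Thus $\E\,\xi_{i,S}\xi_{j,S}=\E\,\zeta_{i,S}\zeta_{j,S}=0$ for $i\ne j$, and $I_S(u)=\sum_i\E\,\xi_{i,S}^2$. The denominator of $\xi_{i,S}$ is at least $1-\eta$, so \eqref{eq:Gc} gives \eqref{eq:fisher}.

\subsubsection{Mean square risk}
Let $b=\eta/M$, and draw the $u_S$ independently from the density $b^{-1}\cos^2(\pi v/(2b))$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. The van Trees inequality \cite{GL95} gives, for every estimator,
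\[
\E(\tilde\mu_S-u_S)^2\ge\frac1{\E I_S(u)+\pi^2/b^2}.
\]
Average over $S$, use the convexity of $1/v$, and substitute \eqref{eq:fisher}. This proves the bound on $r_n^\star$.

\subsubsection{Sample complexity}
Compare $u=0$ with the vector whose only nonzero coordinate is $u_S=3\alpha\le1/2$. For a successful estimator, the event $\{|\tilde\mu_S|\le\alpha\}$ has probability at least $2/3$ in the first case and at most $1/3$ in the second.

For a quantum scheme, choose $S$ with $J_{\bar\rho}(\hat\rho_S)\le\Gamma_\qu/M$. By \eqref{eq:IS} with $\eta=1/2$, we have $I_S\le2n\Gamma_\qu/M$ on the segment between the two vectors. The derivative of the probability of an event is the covariance of its indicator with the score, so its absolute value is at most $\frac12\sqrt{I_S}$. Hence
\[
\frac13\le\frac{3\alpha}2\sqrt{2n\Gamma_\qu/M},
\]
which is the stated bound.

For a classical protocol, note that $\E_0\hat f_S^{i,Y}=\E_xx^S=0$, and that $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. By \eqref{eq:lik},
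\[
D_{\rm kl}(P_0\|P_u)\le9\alpha^2\sum_i\E_0(\hat f_S^{i,Y})^2 .
\]
By \eqref{eq:Gc}, the right-hand side is at most $9\alpha^2n\Gamma_\cl/M$ for some $S$. By Pinsker's inequality, the left-hand side is at least $2/9$. This completes the proof of Theorem~\ref{thm:lb}.

\subsection{Behavior of the sample complexity and the risk}
We now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $w\ge1$ and $\epsilon\ge1$, and let $G_\cl,G_\qu,G_*$ be given by \eqref{eq:G}.
\begin{enumerate}
\item[(i)] For $0<\alpha\le1/6$,
\[
\frac{cM}{\alpha^2G_\cl}\le n_\cl(\alpha)\le\frac{CM\ln d}{\alpha^2G_\cl},\qquad
\frac{cM}{\alpha^2G_\qu}\le n_\qu(\alpha)\le\frac{CM\ln^{w+2}(d/\alpha)}{\alpha^2G_\qu}.
\]
\item[(ii)] For $n\ge M^7$,
\[
r_n^\cl=\Theta\Big(\frac M{nG_\cl}\Big),\qquad\frac{cM}{nG_\qu}\le r_n^\qu\le\frac{CM\ln^wd}{nG_\qu},
\]
and for even $w$ we have $r_n^\qu=\Theta\big(M/(nG_*)\big)$.
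\item[(iii)] If $w$ is even and $e^\epsilon\le\binom d{w/2}$, then
\[
\frac{4M}{e^\epsilon}\le\liminf_{n\to\infty}nr_n^\qu\le\limsup_{n\to\infty}nr_n^\qu\le\frac{4M}{e^\epsilon}\Big(1+\frac C{e^\epsilon}+\frac Cd\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds come from Theorem~\ref{thm:lb}. For (ii) take $\eta=1/2$. For (iii) let $n\to\infty$ and then $\eta\to0$.

The classical upper bounds were obtained in Section~\ref{sec:cmp}. For the quantum upper bounds, apply Propositions~\ref{prop:risk} and~\ref{prop:sup} to the family of largest gain in Proposition~\ref{prop:family}. This family has $V\le CM$, so the second term in Proposition~\ref{prop:risk} is at most $CV/n$ once $n\ge M^7$.
\end{IEEEproof}

The result of \cite{JHL} enters only the upper bound on $n_\qu(\alpha)$. The case $w=2$ also settles the corresponding problem for real vectors.

\begin{corollary}
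Suppose that the samples lie in the unit ball of $\mathbb R^d$, and that $\E XX^\top$ is to be estimated in squared Frobenius norm. For large $n$, the minimax risk is $\Theta(d^2/(n\beps^{\,2}))$ for classical protocols and $\Theta\big(d^2/(n\min\{e^\epsilon,dt\})\big)$ for quantum schemes.
\end{corollary}
\begin{IEEEproof}
For the lower bounds, restrict to the vectors $x/\sqrt d$ with $x\in\{-1,1\}^d$ and apply Theorem~\ref{thm:main}(ii).

For the upper bounds we use Kashin's representation \cite{LV10}, as was done for private means in \cite{CKO}. There are an absolute constant $K$ and a $d\times2d$ matrix $\Phi$ with $\|\Phi\|\le1$ such that every $X$ in the ball equals $K\Phi z/\sqrt d$ for some $z\in[-1,1]^{2d}$. The user draws independent sign vectors $x',x''$, each with mean $z$, and privatizes $(x',x'')\in\{-1,1\}^{4d}$. Then
\[
\E XX^\top=\frac{K^2}d\,\Phi\,\E\big[x'(x'')^\top\big]\Phi^\top .
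\]
The resulting risk is at most a constant times the risk $r_n^\star$ for $w=2$ in dimension $4d$. By \eqref{eq:t}, replacing $d$ by $4d$ changes $G_\cl$ and $G_*$ by constant factors.
\end{IEEEproof}

For even $w$ and $w\ln d\le\epsilon\le d$, quantum messages replace the factor $(d/\epsilon)^w$ by its square root, up to logarithms. No finite model allows a greater improvement in Fisher information.

\begin{proposition}\label{prop:sqrt}
Let $p$ have full support on a finite alphabet, and let $(\rho_x)$ be a quantum $\epsilon$-private scheme. There is a classical $\epsilon$-private scheme $Q$ such that every smooth one-parameter model through $p$ satisfies
\[
I_\cl/I_0\ge(I_\qu/I_0)^2 .
\]
Here $I_0>0$ and $I_\cl$ are the Fisher informations at $p$ of a raw sample and of the output of $Q$, and $I_\qu$ is the quantum Fisher information \eqref{eq:J} of the message.
\end{proposition}
\begin{IEEEproof}
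Let $R_x=\rho_p^{-1/4}\rho_x\rho_p^{-1/4}$ and $Q(y|x)=p(y)\Tr(R_xR_y)$. This is the outcome law of the pretty good measurement \cite{BK02} of $\rho_x$, so $Q$ is $\epsilon$-private. Under $p$ its output has law $p$.

If the model has score $s$, then the output has score $s'(y)=\sum_xp(x)s(x)\Tr(R_xR_y)$. As in \eqref{eq:beta},
\[
I_\qu\le\Tr\Big[\Big(\sum_xp(x)s(x)R_x\Big)^2\Big]=\E_p[ss']\le\sqrt{I_0I_\cl},
\]
which is the claim.
\end{IEEEproof}

\begin{remark}
Quantum messages give no first-order gain for the full distribution in the medium privacy regime. Run the van Trees argument with all $k-1$ nonempty sets $S$, where $k=2^d$, and use Lemma~\ref{lem:quarter}. By Parseval's identity, the $\ell_2^2$ risk of every quantum scheme is at least $(1-o(1))\,4(k-1)^2/(kne^\epsilon)$ as $n\to\infty$. Subset selection attains this to first order when $1\ll e^\epsilon\ll k$ \cite{YB18}.
\end{remark}

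\begin{remark}
Replace privacy by a limit of $b\ge w+2$ bits or qubits, in a non-interactive scheme where each user shares an independent random label with the server. Then Theorem~\ref{thm:main}(i) holds with $e^\epsilon=2^b$.

For the upper bounds, use our schemes with $\theta=2^{b-w}$. For the lower bounds, it suffices to bound $\Gamma(\rho)$ for each label. Since $\rho_x\le I$, we have $\Gamma(\rho)\le\E_x\Tr(\rho_xL_x)\le2^b$, and the family $L^s$ in \eqref{eq:layer} is balanced with $1/s$ in place of $\theta$. The density $\Tr P_s$ is at most $2^b$, so under it $\ln(1/s)$ exceeds $b\ln2+v$ with probability at most $e^{-v}$. Theorem~\ref{thm:level} now gives $\Gamma(\rho)\le C\min(M,d^hb^{w-h})$. For diagonal states, Lemma~\ref{lem:scalar} gives $\Gamma(\rho)\le Cb^w$.

In particular, for pairwise correlations, $O(\ln d)$ qubits per user do the work of $\tilde\Theta(\sqrt d)$ bits.
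\end{remark}

\begin{remark}
Some questions remain open. There are logarithmic gaps in Theorem~\ref{thm:main}(i), and in (ii) for odd $w$. The measurement in Proposition~\ref{prop:sup} is not known to be computationally efficient. Our quantum lower bound does not cover interaction or shared entanglement.
\end{remark}

\appendices
\section{Proof of Proposition~\ref{prop:risk}}\label{ap:risk}
It is known that the parameters of a real quantum model are asymptotically compatible \cite{RJD16,MM22}. We give a direct argument with an error term that is uniform in $p$.

Enumerate the matrices $A_S$ as $A_1,\dots,A_M$, with means $\mu_1,\dots,\mu_M$. Let $\bar A_j$ be the average of $A_j$ over the $n$ tensor factors. For $j=1,\dots,M$ in turn, the server performs the measurement with Kraus operators
\[
K_j(y)=(2\pi s^2)^{-1/4}\exp\Big(-\frac{(y-\bar A_j)^2}{4s^2}\Big),\qquad y\in\mathbb R,
\]
and reports the outcome as $\tilde\mu_j$. The outcome is distributed as an exact measurement of $\bar A_j$ plus independent $\mathcal N(0,s^2)$ noise.

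Averaged over its outcome, step $j$ multiplies the matrix element between eigenvalues $a,a'$ of $\bar A_j$ by $\exp(-(a-a')^2/(8s^2))$. This is the same as conjugating the state by $(e^{-i\phi_jA_j})^{\otimes n}$ with a random $\phi_j\sim\mathcal N(0,v)$, where $v=1/(4n^2s^2)$. So the marginal law of $\tilde\mu_j$ is obtained by measuring a mixture of the states $\rho_\phi^{\otimes n}$, where the $\phi_l$ are independent and
\[
\rho_\phi=U_\phi\rho_pU_\phi^*,\qquad U_\phi=e^{-i\phi_{j-1}A_{j-1}}\cdots e^{-i\phi_1A_1}.
\]
It follows that
\begin{equation}\label{eq:mse}
\E(\tilde\mu_j-\mu_j)^2\le s^2+\frac1n\E_\phi\Tr\rho_\phi A_j^2+\E_\phi\big(\Tr\rho_\phi A_j-\mu_j\big)^2 .
\end{equation}

For a real symmetric matrix $B$ and a real number $z$, let $\gamma(z)=\Tr\rho_{z\phi}B$. This function is real-valued. Since $\rho_p$ and the $A_l$ are real, complex conjugation turns $\rho_{z\phi}$ into $\rho_{-z\phi}$. Hence $\gamma$ is even, and $\gamma'(0)=0$.

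Let $\Lambda=\sum_{l<j}|\phi_l|$. By \eqref{eq:A}, the first two derivatives of $U_{z\phi}$ have norms at most $V\Lambda$ and $V^2\Lambda^2$. Thus $|\gamma''|\le4V^2\Lambda^2\|B\|$, and
\[
|\Tr(\rho_\phi-\rho_p)B|\le2V^2\Lambda^2\|B\| .
\]
Apply this with $B=A_j$ and $B=A_j^2$. Since $\E\Lambda^2\le M^2v$ and $\E\Lambda^4\le3M^4v^2$, the right-hand side of \eqref{eq:mse} is at most
\[
\frac1{4n^2v}+\frac Vn+\frac{2V^4M^2v}n+12V^6M^4v^2 .
\]
Choose $s$ so that $v=V^{-2}M^{-4/3}n^{-2/3}$. The three terms other than $V/n$ then add up to at most $15V^2(M/n)^{4/3}$.

\section{Proof of Lemma~\ref{lem:lp}}\label{ap:lp}
Put $m=t+1$. If $d<44m$, the lemma follows from $\Gamma(\rho)\le2M$. Suppose that $d\ge44m$. Then $\binom dm>\theta$ by the definition of $t$, and since $44>16e$,
\begin{equation}\label{eq:binom}
\binom d{4m}\ge\Big(\frac d{4m}\Big)^{4m}\ge\Big(\frac{ed}m\Big)^{2m}\ge\binom dm^2>\theta^2 .
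\end{equation}

Writing $xz$ for the coordinatewise product, we have
\[
\sum_{S\subseteq[d]}\beta_Sz^S=\E_x\Tr(R_xR_{xz})\ge0 .
\]
So this function and its Fourier transform are both nonnegative, as in Delsarte's linear programming method \cite{Del73}. Let $f$ be its average over all permutations of the coordinates, and let $b_l=\sum_{|S|=l}\beta_S$. Then $f\ge0$, $\|f\|_1=1$, and $\hat f_S=b_l/\binom dl$ for $|S|=l$. Lemma~\ref{lem:quarter} gives $\sum_lb_l\le1+\theta/4\le\theta$.

Write $f=f_1+f_2+f_3$, where the three parts contain the levels $l<4m$, $4m\le l\le d-4m$ and $l>d-4m$, respectively. By \eqref{eq:binom},
\[
\|f_2\|_2^2=\sum_{l=4m}^{d-4m}b_l^2\Big/\binom dl\le1 .
\]
Both $f_1$ and $z^{[d]}f_3$ have degree less than $4m$, so hypercontractivity gives $\|f_1+f_3\|_4\le2\cdot9^m\|f\|_2$. Also $\|f\|_{4/3}\le\|f\|_1^{1/2}\|f\|_2^{1/2}$ and $\|f\|_2\ge1$. Hence
\[
\|f\|_2^2\le\|f\|_{4/3}\,\|f_1+f_3\|_4+\|f_2\|_2^2\le3\cdot9^m\|f\|_2^{3/2},
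\]
and therefore $\|f\|_2^2\le81^{2m+1}\le e^{14m}$.

Lemma~\ref{lem:scalar} applied to $f$ gives $b_w^2/M\le e^2(14m)^w$. By \eqref{eq:beta}, we conclude that
\[
\Gamma(\rho)\le b_w\le e\sqrt M\,(14m)^{w/2}\le C(dt)^{w/2}.
\]

\begin{thebibliography}{99}
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
\bibitem{YB18} M.~Ye and A.~Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{Wang16} S.~Wang \emph{et al.}, ``Mutual information optimally local private discrete distribution estimation,'' arXiv:1607.08025, 2016.
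\bibitem{YB19} M.~Ye and A.~Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Stat.}, vol.~13, 2019.
\bibitem{DR19} J.~Duchi and R.~Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.
\bibitem{BCO20} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
\bibitem{CKS18} G.~Cormode, T.~Kulkarni, and D.~Srivastava, ``Marginal release under local differential privacy,'' in \emph{Proc. SIGMOD}, 2018.
\bibitem{ENU20} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. STOC}, 2020.
\bibitem{YH20} Y.~Yoshida and M.~Hayashi, ``Classical mechanism is optimal in classical-quantum differentially private mechanisms,'' in \emph{Proc. ISIT}, 2020.
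\bibitem{Nam25} S.-H. Nam, H.-Y. Park, S.-H. Lee, and J.~Bae, ``Quantum advantage in locally differentially private hypothesis testing,'' arXiv:2501.10152, 2025.
\bibitem{Yos26} Y.~Yoshida, ``Optimal quantum locally differentially private mechanisms in the high-privacy regime,'' arXiv:2605.27278, 2026.
\bibitem{AK26} D.~Alabi and E.~T. Khabiboulline, ``Quantum advantage for two-party differential privacy,'' arXiv:2610.02113, 2026.
\bibitem{BJK} Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis, ``Exponential separation of quantum and classical one-way communication complexity,'' in \emph{Proc. STOC}, 2004.
\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf, ``Exponential separation for one-way quantum communication complexity, with applications to cryptography,'' \emph{SIAM J. Comput.}, vol.~38, 2008.
\bibitem{Gilboa} D.~Gilboa, H.~Michaeli, D.~Soudry, and J.~R. McClean, ``Exponential quantum communication advantage in distributed inference and learning,'' arXiv:2310.07136, 2023.
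\bibitem{KKL} J.~Kahn, G.~Kalai, and N.~Linial, ``The influence of variables on Boolean functions,'' in \emph{Proc. FOCS}, 1988.
\bibitem{OD14} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{BRW} A.~Ben-Aroya, O.~Regev, and R.~de~Wolf, ``A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs,'' in \emph{Proc. FOCS}, 2008.
\bibitem{JHL} F.~G. Jeronimo, Q.~Huang, and L.~Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345, 2026.
\bibitem{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, ``Pretty good shadow tomography,'' arXiv:2610.06781, 2026.
\bibitem{BC94} S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol.~72, 1994.
\bibitem{RR22} C.~Rashtchian and W.~Raynaud, ``Edge isoperimetric inequalities for powers of the hypercube,'' \emph{Electron. J. Combin.}, vol.~29, 2022.
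\bibitem{HKM} J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty, ``A simple and sharper proof of the hypergraph Moore bound,'' in \emph{Proc. SODA}, 2023.
\bibitem{GL95} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{LV10} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{CKO} W.-N. Chen, P.~Kairouz, and A.~\"Ozg\"ur, ``Breaking the communication-privacy-accuracy trilemma,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{BK02} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{RJD16} S.~Ragy, M.~Jarzyna, and R.~Demkowicz-Dobrza\'nski, ``Compatibility in multiparameter quantum metrology,'' \emph{Phys. Rev. A}, vol.~94, 2016.
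\bibitem{MM22} J.~Miyazaki and K.~Matsumoto, ``Imaginarity-free quantum multiparameter estimation,'' \emph{Quantum}, vol.~6, 2022.
\bibitem{Del73} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.
\end{thebibliography}
\end{document}
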